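# Learning-to-Communicate with Arbitrary Sharing Delays: A Sharp Observability Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, You, and Zhang gave quasi-polynomial algorithms for quasi-classical (QC) learning-to-communicate (LTC) problems whose baseline protocol shares every observation after a short delay. Their bound is exponential in that delay. We remove this dependence. It suffices that, every few steps, the promptly shared part of the observation is $\gamma$-observable for some $\gamma>1/2$. The remaining observations may be shared on any schedule, or never, and may be requested at any age. For a fixed number of agents, and under conditions on actions and costs that are vacuous for short delays, we obtain quasi-polynomial time and sample complexities. The constant $1/2$ is sharp: at $\gamma=1/2$ the problem is NP-hard, even with constant-size state, action, and observation spaces.

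## I. Introduction

In learning-to-communicate (LTC), a team decides both how to act and which private observations to share at a cost. Liu, You, and Zhang [1] formalized LTC on top of a free *baseline* sharing protocol. Their main theorem concerns observable QC problems with tractable one-step team problems. It learns an $\epsilon$-team optimum in time polynomial in the size of an approximate model.

That model enumerates the private information, so a baseline delay of $D$ steps costs a factor $2^{\Omega(D)}$. The guarantee is therefore quasi-polynomial when paid communication merely anticipates what will soon be free. It is exponential when some sensor reports only on request.

Two difficulties arise in the latter case. First, a team can choose which past observation to reveal after seeing later ones, and this can keep the filter from forgetting. Second, an old observation may say nothing about the present state and still tell the team which newer observation to request. We thus need to bound the *value* of old information, which filter stability alone does not do.

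**Contributions.** (i) We show that, above the threshold $\gamma=1/2$, freely revealing all observations of polylogarithmic age has negligible value (Theorem IV.1). (ii) We deduce quasi-polynomial planning and learning with no dependence on the remaining delays or on the size of the private information (Theorem IV.3). (iii) We show that the problem is NP-hard at $\gamma=1/2$ (Theorem III.2).

### I-A Related Work

**Information sharing.** The closest results are [1] and its predecessor [2]. Both use the common-information approach [3], and both are polynomial in the size of the private-information space. Upper bounds from delayed communication appear in [4]. Acting greedily with respect to a better-informed value function is the idea of QMDP [5]. We prove that a rule of this kind is near-optimal.

**Observable and decodable POMDPs.** Golowich, Moitra, and Rohatgi [6, 7] gave quasi-polynomial planning and learning for observable POMDPs, and we use two of their theorems. Dobson, Jog, and Shiu [8] extended planning to decodable channels, using the fact that a decoder is often correct at unknown times. Our margin condition is a stronger relative of decodability. In these works observations arrive in order, and every constant $\gamma>0$ suffices. Theorem III.2 shows that requests for past observations change this.

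**Couplings.** Out-of-sequence measurements are treated under mixing assumptions in [9]. We assume no mixing. Our argument combines Doeblin's coupling with a bicausal coupling. The general comparisons of adapted total variation with total variation and entropy in [10, 11] deteriorate with the number of steps, so we prove a bound for our setting that does not (Lemma C.1).

## II. Preliminaries

**Notation.** We write $[m]=\{1,\dots,m\}$, $\mathrm{TV}$ for total variation distance, and $C$ for sufficiently large absolute constants. A channel $Q$ on the state space $\mathcal S$ is *$\gamma$-observable* if $\|Q^\top(b-b')\|_1\ge\gamma\|b-b'\|_1$ for all distributions $b,b'$.

### II-A Learning-to-Communicate Formulation

An LTC problem $\mathcal L$ has $n\ge2$ agents, horizon $H$, and $S$ states. There are at most $A$ joint actions and $O$ joint observations per step. Put $N=2^nOA$. The system evolves by $s_1\sim\mu_1$, $o_h\sim\mathbb O_h(\cdot|s_h)$, and $s_{h+1}\sim\mathbb T_h(\cdot|s_h,a_h)$. The reward is $r_h=\mathcal R_h(s_h,a_h)\in[0,1]$.

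An *item* $(i,t)$ has *value* $o_{i,t}$, *date* $t$, and *age* $h-t$ at step $h$. Each agent knows her own items. The baseline protocol is any fixed increasing sequence of sets $B_h\subseteq[n]\times[h]$. Step $h$ proceeds as follows.

1. The items in $B_h$ become common information.
2. Based on the common information, the team chooses a *request* $m_h$ from a menu that contains $\emptyset$. A request is a set of items that are not yet common. They become common at cost $\kappa_h\in[0,1]$.
3. Each agent acts on the common information and her own items.

The objective is $J(g)=\mathbb E\sum_h(r_h-\kappa_h)$, with maximum $J^\star$. A strategy $g$ is an *$\epsilon$-team optimum* if $J(g)\ge J^\star-\epsilon$. Shared randomness does not increase $J^\star$, since one can fix the best seed.

Menus and costs are available through oracles. Training is centralized: the learner chooses joint actions and sees joint observations and rewards. The output strategy obeys the information structure above.

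### II-B Information Structures

An agent is a *controller* at step $h<H$ if $\mathbb T_h$ depends on her action. Let $u_h$ be the controllers' joint action.

**Assumption II.1** (QC structure). If $i$ is a controller at step $h$, then $(i,t)\in B_{h+1}$ for all $t\le h$. Actions of non-controllers do not enter anyone's information.

This is the only consequence of the QC, non-degeneracy, and useless-action assumptions of [1] that we use. There, a controller influences another agent's next observation, so that agent knows her information, which is therefore common.

Given the strategy, $u_h$ can be computed from the common information at step $h+1$. As in the strict expansion of [1], we regard it as common from then on.

## III. Hardness and Structural Assumptions

Proofs for this section are in §B. We retain the observability assumption of [1].

**Assumption III.1.** Every joint emission $\mathbb O_h$ is $\gamma_0$-observable, for some $\gamma_0\in(0,1]$.

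Fix an integer $d\ge1$. An item is *old* if its age is at least $d$. For $t\le H-d$, the *prompt observation* $y_t$ consists of the values of the date-$t$ items in $B_{t+d}$. In the short-delay setting, $y_t=o_t$. Once some items are withheld, even a fairly informative prompt observation is not enough.

**Theorem III.2** (Hardness at $1/2$). It is NP-hard to distinguish $J^\star=H/2$ from $J^\star\le H/2-1/2$ for QC LTCs with $n=7$, $S=12$, $d=2$, and constant $O,A$, in which $y_t$ is $\tfrac12$-observable at every even date. The instances satisfy the structural assumptions of [1], Assumption III.1 with $\gamma_0=1/2$, and Assumptions III.5 and III.6 below.

We therefore ask for slightly more. A channel $Q$ has *margin* $\beta>0$ if there is a function $f(s,y)\in[-1,1]$ such that
$$f(s,y)+f(s',y)\le0\quad\text{for } s\ne s',\qquad \sum_yQ(y|s)f(s,y)\ge\beta\quad\text{for all }s.\tag{1}$$

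**Assumption III.3** (Checkpoints). Any $d$ consecutive dates in $[H-d]$ include a *checkpoint*, meaning a date $t$ at which the channel $s_t\mapsto y_t$ has margin $\beta$.

**Lemma III.4.** A $\gamma$-observable channel with $\gamma>1/2$ has margin $\gamma-1/2$.

Some weaker channels also qualify. A sensor that reveals the state with probability $\beta$, and otherwise reports an erasure, has margin $\beta$.

An agent is *lagging* at step $h$ if one of her old items is outside $B_h$. We call $\mathcal R_h$ *additive across* a set of agents if it is a sum of terms, each depending on the action of at most one agent in that set. The terms may depend arbitrarily on the state and on the other agents' actions.

**Assumption III.5** (Lagging agents). No lagging agent is a controller, and $\mathcal R_h$ is additive across the lagging agents.

By Assumption II.1, an agent who was a controller during the preceding $d$ steps is not lagging. The team versions of the multi-step-delay examples in [2] satisfy Assumption III.5.

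**Assumption III.6** (Costs). The cost $\kappa_h$ depends only on $m_h$ and the values of its items that are not old. Deleting old items from a request keeps it in the menu and does not increase its cost.

This allows any monotone set function on all subsets of the history. Assumptions III.5 and III.6 are vacuous if the baseline shares every item by age $d$.

## IV. Solving QC LTC Problems with Arbitrary Delays

Proofs for this section are in §C. Fix $\epsilon\in(0,1)$. We consider three regimes, each with a window length $L$.

- **(a) Arbitrary protocols and requests.** Assumption III.3 holds. Here $L\le\exp(Cnd/\beta^6)\log^3(2H/\epsilon)$.
- **(b) Fixed delays and recent requests.** Assumption III.3 holds, menus contain no old items, and $B_h=\{(i,t):t\le h-d_i\}$ for arbitrary $d_i\in\{0,1,\dots,\infty\}$. Here $L\le Cnd\beta^{-2}\log(nH/(\beta\epsilon))$.
- **(c) Short delays.** The baseline shares every item by age $d$. Here $L=d$, and no margin is needed.

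Regime (c) is the known setting of [1]. The other two are new.

### IV-A Expansion by Old Observations

Given $\rho\le L$, a strategy is *restricted* if it requests only items of age less than $L$, and each agent uses only the common information and her own items of age less than $\rho$.

Let $\mathcal L^h$ be the problem in which, from step $h$ onward, all items of age at least $L$ become common for free at the start of each step. Thus $\mathcal L^1$ has delay at most $L$, and $\mathcal L^{H+1}=\mathcal L$. For restricted rules $g_{<h}$ for the first $h-1$ steps of $\mathcal L$, let $W_h(g_{<h})$ be the best value in $\mathcal L^h$ of a restricted strategy that begins with $g_{<h}$.

**Theorem IV.1** (Old observations have negligible value). Suppose Assumptions II.1, III.5, and III.6 hold. In each regime there are explicit $\rho\le L$, with $L$ bounded as above, such that:

1. $W_1\ge J^\star-\epsilon/8$.
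2. For every $h\in[H]$ and every $g_{<h}$,
$$\max_{g_h}W_{h+1}(g_{<h},g_h)\ge W_h(g_{<h})-\frac{3\epsilon}{8H}.$$

To prove part 2, the team imagines the old observations it lacks and follows the better-informed strategy. It translates each real answer into an imagined one. Disagreements between the two histories can travel toward the present, but we show that each block of checkpoints stops them with constant probability.

### IV-B Planning and Learning

We first learn a finite-memory surrogate. Put
$$L_0=\lceil C\gamma_0^{-4}\log(nOH/(\gamma_0\epsilon))\rceil,\qquad z_h=(u_{h-L_0:h-1},\,o_{h-L_0+1:h}).$$
The next lemma is a consequence of [7], and we claim no novelty for it.

**Lemma IV.2.** Under Assumption III.1, $N^{CL_0}\log(2/\delta)$ episodes and time suffice to construct an initial observation law, kernels $\widehat{\mathbb P}_h(o_{h+1}|z_h,u_h)$, and rewards $\widehat{\mathcal R}_h(z_h,a_h)$ with the following property. With probability at least $1-\delta$, every centralized strategy has the same value in the surrogate and in the true model, up to $\epsilon/(4H)$. If $\mathcal R_h$ is additive across a given set of agents, $\widehat{\mathcal R}_h$ can be chosen to be so as well.

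For common information $c$ at the start of step $h$, define in the surrogate
$$(\mathcal B_hV)(c)=\max_m\widehat{\mathbb E}\Big[-\kappa_h+\max_\theta\widehat{\mathbb E}\big[\widehat{\mathcal R}_h+V(c^+_{h+1})\,\big|\,c,\text{ values of }m;\ \theta\big]\,\Big|\,c\Big].\tag{2}$$
Here $m$ ranges over restricted requests. The prescription $\theta=(\theta_i)_i$ maps each agent's private items of age less than $\rho$ to her action. Finally, $c^+_{h+1}$ is the next common information together with all items of age at least $L$.

**Algorithm.**

1. Set $\widehat V_{H+1}=0$, and tabulate $\widehat V_h=\mathcal B_h\widehat V_{h+1}$ for the expanded problem $\mathcal L^1$.
2. During execution in $\mathcal L$, use the maximizers of $(\mathcal B_h\widehat V_{h+1})(c)$ at the *actual* common information $c$, with a fixed tie-breaking rule.

The maximization over $\theta$ is a one-step team decision problem. In analogy with [1], we say *one-step tractability* holds if these problems can be solved in time $N^{C(L+L_0)}$.

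**Theorem IV.3** (Main theorem). Suppose Assumptions II.1, III.1, III.5, and III.6 hold, in one of the regimes (a)–(c). Using $N^{CL_0}\log(2/\delta)$ episodes, the algorithm returns an $\epsilon$-team optimum of $\mathcal L$ with probability at least $1-\delta$. Under one-step tractability, training and each decision take time at most
$$N^{C(L+L_0)}\log(2/\delta).$$
For fixed $n,d,\beta,\gamma_0$, these bounds are quasi-polynomial, uniformly over the baseline protocol.

**Lemma IV.4.** Under Assumption III.5, one-step tractability holds in either of the following cases.

1. $n,d,O,A$ are constants. The constant in the exponent may then depend on them.
2. At each step, the set of agents with an item outside $B_h$ contains at most one controller, and $\mathcal R_h$ is additive across this set.

The following corollary covers the single-controller example of [1, 2] with an arbitrary delay.

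**Corollary IV.5.** Let $n=2$. Suppose only agent 1 affects the transitions, her observations are shared at once, and her channel is $\gamma$-observable for a fixed $\gamma>1/2$. Allow any reward, any baseline schedule for agent 2, and any monotone cost on sets of past items. Then an $\epsilon$-team optimum can be learned with time and samples $N^{C_\gamma\log^3(2OH/\epsilon)}\log(2/\delta)$, where $C_\gamma$ depends only on $\gamma$.

If agent 2 reports only on request, her private information can take $2^{\Omega(H)}$ values, and the bound of [1] is exponential.

Theorems III.2 and IV.3 also give a sharp threshold. Fix $n=7$, $d=2$, $\gamma_0=1/2$, and sufficiently large constant alphabets. Suppose the prompt observation is $\gamma$-observable at every second date. For every fixed $\gamma>1/2$, the problem is solvable in quasi-polynomial time. Such an algorithm at $\gamma=1/2$ would put NP in randomized quasi-polynomial time, because one could estimate the value of a $1/4$-team optimum by simulation.

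## V. Concluding Remarks

Quasi-polynomial LTC does not require the baseline to share all observations. A prompt stream with positive margin suffices, and $1/2$-observability does not. Two questions remain open. The exponent in regime (a) is exponential in $nd/\beta^6$, whereas in regime (b) it is polynomial in these parameters. Also, our hard instances have informative prompt observations at every second date, and the threshold may be lower when they occur at every date.

## A. Records and Scores

A *reader* is a procedure that, at step $h$, reads items of date at most $h$ one at a time and then chooses $u_h$. Each choice depends only on an independent seed and the values already read. Its *record* $c$ consists of the items read, their values, and $u_{1:h-1}$. Let $P_c$ be the law of $(s_{1:h},o_{1:h})$ under the fixed actions $u_{1:h-1}$, conditioned on the recorded values.

Given a reader's seed and history, the conditional law of $(s_{1:h},o_{1:h})$ is $P_c$. Indeed, its choices multiply the fixed-action likelihood by an indicator that depends only on the seed and the recorded values.

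By Assumption II.1, the common information of any strategy is produced by a reader. This reader reads the controllers' private items just before choosing $u_h$.

Under Assumption III.3, list the checkpoints as $t_1<t_2<\cdots$. Let $f_j$ satisfy (1) at date $t_j$, and define the *scores* and events
$$\xi_j=f_j(s_{t_j},y_{t_j}),\qquad E_{j,k}=\{\xi_{j+1}+\dots+\xi_{j+k}\le0\}.$$
The event $E_{j,0}$ always holds. Two records at the same step *agree after $\tau$* if they have the same actions, and the same items and values at dates greater than $\tau$.

**Lemma A.1** (Meeting). Let $c,c'$ agree after $\tau\ge1$. Let $\nu,\nu'$ be $P_c,P_{c'}$, each possibly conditioned on a value of $s_\tau$. Suppose $t_{j+1},\dots,t_{j+k}\in(\tau,t]$ and the prompt observations at these dates are recorded. Then, on the states and observations of date greater than $t$,
$$\mathrm{TV}(\nu,\nu')\le\nu(E_{j,k})+\nu'(E_{j,k}).$$

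*Proof.* Under both laws, the states from date $\tau$ onward form Markov chains with the same kernels. Given the states, the observations after $\tau$ have the same conditional laws. Draw the two paths independently, and splice the second onto the first when they meet. If they have not met by date $t$, then (1) shows that their two score sums have nonpositive total. One of the two sums is then nonpositive. ∎

Set
$$\eta=\frac{\beta\epsilon}{32nH^3},\quad \delta_0=\frac{\eta^2}{2H^2},\quad \ell=\Big\lceil\frac8{\beta^2}\ln\frac1{\delta_0}\Big\rceil,\quad\Lambda=\ell^2,\quad\rho=d+d\ell.$$
We may assume $\rho<H$, since otherwise Theorem IV.1 is trivial. When $t_{j+\ell}$ exists, let $D_j=\sum_{k=0}^{\ell-1}\mathbb 1[E_{j,k}]$. A trajectory is *typical* if:

- any $\ell$ consecutive scores sum to at least $\beta\ell/2$; and
- any $\Lambda$ consecutive $D_j$ sum to at most $18\Lambda/\beta^4$.

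A record $c$ is *good* if, under $P_c$, the trajectory so far violates these conditions with probability at most $\eta$.

**Lemma A.2.** For every reader, the trajectory is atypical with probability at most $\eta^2$. The probability that its record is ever not good is at most $\eta$.

*Proof.* Given the seed and the trajectory before $t_j$, the score $\xi_j\in[-1,1]$ has mean at least $\beta$. By the Azuma–Hoeffding inequality, the first condition fails with probability at most $H\delta_0$. The same inequality bounds the probability of $E_{j,k}$, given the trajectory up to $t_j$, by $e^{-2\vartheta}$, where $\vartheta=\beta^2k/4$.

Fix $\Lambda$ consecutive indices and $1\le k<\ell$. Let $X_k$ count the indices $j$ among them for which $E_{j,k}$ holds. Within a residue class modulo $k$, these events involve disjoint successive groups of scores. The count $X$ in one class therefore satisfies
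$$\mathbb Ee^{\vartheta X}\le(1+e^{-\vartheta})^\Lambda\le\exp(\Lambda e^{-\vartheta}).$$
By convexity, the same bound holds for $\mathbb Ee^{\vartheta X_k/k}$. Hence, except with probability $\delta_0$,
$$X_k\le4\beta^{-2}\big(\Lambda e^{-\beta^2k/4}+\ln(1/\delta_0)\big).$$
Summing over $k$, and including $k=0$, gives $\sum_jD_j\le\Lambda+16\Lambda/\beta^4+\ell^2/2\le18\Lambda/\beta^4$.

A union bound gives failure probability at most $H\delta_0+H\ell\delta_0\le\eta^2$. The last claim is Doob's maximal inequality for the conditional probability of being atypical. ∎

## B. Deferred Details of §III

### B-A Proof of Theorem III.2

**Construction.** Take a CNF formula with $q$ clauses and $v$ variables. Put $T=q+v$ and $H=2T$. For $x,y\in\mathbb Z_3$, let $\chi_y(x)=-1$ if $x=y-1$, and $\chi_y(x)=1$ otherwise. Thus $\chi_y$ maps $\mathbb Z_3\setminus\{y\}$ bijectively onto $\{\pm1\}$.

The transitions generate independent uniform $x_1,\dots,x_T\in\mathbb Z_3$ and independent uniform signs $k_1,\dots,k_q$, called *pads*. Put $k_j=1$ for $j>q$, and $b_0=1$.

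- At step $2j-1$, the state is $(b_{j-1},k_j,x_j)$. Agents 2, 3, 4 observe $w_{j,y}=b_{j-1}k_j\chi_y(x_j)$ for $y=0,1,2$, respectively. Agent 5 observes $k_j$. The reward is zero.
- At step $2j$, the state is $(1,1,x_j)$. Agent 1 observes $Y_j$, uniform on $\mathbb Z_3\setminus\{x_j\}$. She chooses $a_j\in\mathbb Z_3$, which sets $b_j=\chi_{a_j}(x_j)$. The reward is $\mathbb 1[a_j\ne x_j]$ for $j<T$, and $\mathbb 1[a_T=x_T]$ for $j=T$.
- At every step, agents 6 and 7 independently see the state with probability $1/2$, and an erasure otherwise.

At even steps, the nine unreachable states emit their own names to agent 1. All other observations and action sets are trivial. The baseline shares agent 1's information at once, and nothing else.

The empty request is free. At step $2j$, requesting a single item $w_{j,y}$ is free. At step $2(q+e)-1$, for $e\in[v]$, a set of pads is free if their clauses all contain variable $e$ positively, or all contain it negatively. Every other request costs 1.

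**Assumptions.** The cost is monotone and does not depend on values. Only agent 1 acts and her information is common, so the problem is QC and Assumption III.5 holds. An erasure sensor remains after deleting any one agent. This gives both non-degeneracy and joint $1/2$-observability.

To check the prompt channel at an even step, take a zero-sum vector $\zeta\in\mathbb R^{\mathcal S}$. Let $\zeta_0,\zeta_1,\zeta_2$ be its entries on the reachable states, $\sigma$ their sum, and $\zeta'$ the remaining entries. Its image has norm
$$\tfrac12(|\zeta_0+\zeta_1|+|\zeta_0+\zeta_2|+|\zeta_1+\zeta_2|)+\|\zeta'\|_1.$$
By symmetry, assume $\zeta_0\zeta_1\ge0$. Since $\zeta_2=(\zeta_0+\zeta_2)+(\zeta_1+\zeta_2)-\sigma$ and $|\sigma|\le\|\zeta'\|_1$, this norm is at least $\|\zeta\|_1/2$.

**Satisfiable formulas.** Play $a_j=Y_j$ for $j<T$, and request $w_{j,Y_j}$ at each step $2j$. Use a satisfying assignment to obtain all pads for free. The product $\prod_jk_jw_{j,Y_j}$ telescopes to $\chi_{Y_T}(x_T)$, which together with $Y_T$ determines $x_T$. The value is $T$, the maximum possible.

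**Unsatisfiable formulas.** Consider a history after the request at step $2j$ in which all requests were free and $a_i=Y_i$ for all $i<j$. We claim that $x_j$ is conditionally uniform on $\mathbb Z_3\setminus\{Y_j\}$.

Some pad $k_{i_0}$ with $i_0\le\min(j,q)$ is unrecorded. For $j\le q$, no pad has been requested. For $j>q$, the recorded pads belong to clauses satisfied by a single partial assignment. Also, at most one $w_{i,y}$ is recorded for each $i$.

Compute $P_c$ by first conditioning on the $Y_i$, and then on the other recorded items in order of $i$. The pad $k_{i_0}$ masks $w_{i_0,y}$, so $x_{i_0}$ stays uniform on its two values. If $x_{i-1}$ is uniform on its two values, then $b_{i-1}$ is a uniform sign independent of $(k_i,x_i)$. It masks $w_{i,y}$, so $x_i$ also stays uniform. The claim follows by induction.

The shortfall from $T$ is a sum of nonnegative costs and missed rewards. Consider the first moment at which the team pays, plays $a_j\ne Y_j$ with $j<T$, or makes its final guess. The conditional expected loss at that moment is at least $1/2$. Hence $J^\star\le T-1/2$. ∎

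### B-B Proof of Lemma III.4

Fix a prior $\mu$. For each $y$, consider the vector $(\mu(s)Q(y|s))_s$. If one entry exceeds the sum of the others, remove the excess from it. Let $e$ be the total mass removed.

For such $y$, set $f(s,y)=1$ at the dominant state and $f(s,y)=-1$ elsewhere. For other $y$, set $f=0$. This $f$ satisfies the first condition in (1) and has mean $e$ under $\mu$. By the minimax theorem, it suffices to show $e\ge\gamma-1/2$.

No remaining entry exceeds half the sum of its vector. Lay the entries as arcs of a circle and pair antipodal points. This writes entry $s$ as $\sum_{s'\ne s}\pi_y(s,s')$, with $\pi_y$ symmetric and nonnegative.

If $\sum_y\pi_y=0$, then $e=1$. Otherwise take a maximum cut $(U,U')$ of the weighted graph $\sum_y\pi_y$, with weight $w>0$ and $\mu(U)\ge1/2$. At least half of each vertex's degree crosses the cut, so $w\ge(\mu(U)-e)/2$.

The output laws under $\mu(\cdot|U)$ and $\mu(\cdot|U')$ both dominate $y\mapsto\pi_y(U,U')/\mu(U)$. These two priors have disjoint supports, so
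$$\gamma\le1-w/\mu(U)\le\tfrac12+e.\qquad∎$$

## C. Deferred Details of §IV

### C-A Stopping Disagreements

We extend two records $c^1,c^2$ together. The schedule of reads may depend on their joint history, and the same actions are appended to both. A *coupling with cut $\tau$* draws values as follows.

- An item of date at most $\tau$ is read in one record at a time. Its value in record $e$ is drawn from $P_{c^e}$.
- An item of date greater than $\tau$ is read in both records at once, using a maximal coupling of its laws under $P_{c^1}$ and $P_{c^2}$.

**Lemma C.1.** Let $c^1,c^2$ be good and agree after some date. Suppose they contain the prompt observations of $\Lambda+\ell$ consecutive checkpoints following that date. Then one of the first $\Lambda$ of these checkpoints is a cut $\tau$ with the following property. For every schedule, the probability of never disagreeing at a date greater than $\tau$ is at least
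$$p:=\exp(-5000\,nd/\beta^6).$$

*Proof.* **Step 1: choosing the cut.** Write $\mathbb E_e$ for expectation under the initial $P_{c^e}$, and sum over the first $\Lambda$ checkpoints. Goodness, $\eta\le\beta/8$, and $\eta\ell\le1$ give
$$\sum_j\mathbb E_e\xi_j\ge\beta\Lambda/4,\qquad\sum_j\mathbb E_eD_j\le19\Lambda/\beta^4.$$
Since scores are at most 1, at least $\beta\Lambda/8$ indices satisfy $\mathbb E_1\xi_j+\mathbb E_2\xi_j\ge\beta/4$. One of them also satisfies
$$\mathbb E_1D_j+\mathbb E_2D_j\le304/\beta^5.\tag{3}$$
Fix this $j$ and put $\tau=t_j$.

By (1) and the positivity of $\mathbb E_1\xi_j+\mathbb E_2\xi_j$, exactly one state $x$ has $f_j(x,y_\tau)>0$. Moreover, $f_j(s,y_\tau)+f_j(s',y_\tau)\le2\cdot\mathbb 1[s=s'=x]$. Put $w_e=P_{c^e}(s_\tau=x)$, with initial value $w_e^0$. Averaging over independent $s,s'$ gives
$$w_1^0w_2^0\ge\beta/8.\tag{4}$$

**Step 2: a comparison law.** Let $\mathbf P$ be the law of the coupled process. Define $\mathbf Q$ using the same schedule, but draw each value from $P_{c^e}(\cdot\,|s_\tau=x)$. For an item of date greater than $\tau$, this law is the same in both records by the Markov property, and we give both the same value.

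Under $\mathbf Q$, there is no disagreement after $\tau$, and the $w_e$ stay positive. By data processing,
$$\mathbf P(\text{no disagreement after }\tau)\ge\exp(-\mathrm{KL}(\mathbf Q\|\mathbf P)).\tag{5}$$

For one read, let $P^e$ be the law of the value under $P_{c^e}$, and let $Q$ be its law given $s_\tau=x$. In the chain rule for relative entropy, a read in record $e$ alone contributes $\mathrm{KL}(Q\|P^e)$. A joint read contributes
$$\sum_zQ(z)\ln\frac{Q(z)}{\min_eP^e(z)}\le\sum_e\sum_zQ(z)\ln^+\frac{Q(z)}{P^e(z)}\le\sum_e\big[\mathrm{KL}(Q\|P^e)+\mathrm{TV}(Q,P^e)\big].$$
The last step uses $Q\ln(P^e/Q)\le P^e-Q$ where $P^e>Q$.

By Bayes' rule, $Q(z)/P^e(z)$ is the factor by which the read changes $w_e$. The KL terms therefore telescope. By (4), their total expectation is at most $\ln(1/(w_1^0w_2^0))\le\ln(8/\beta)$.

**Step 3: the total variation terms.** For an item of date $t>\tau$, let $k$ be the number of checkpoints strictly between $\tau$ and $t$, capped at $\ell$. When the item is read, Lemma A.1 gives
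$$\mathrm{TV}(Q,P^e)\le P_{c^e}(E_{j,k}|s_\tau=x)+P_{c^e}(E_{j,k})\le2M_k^e,\qquad M_k^e:=\frac{P_{c^e}(E_{j,k})}{w_e}.$$

The process $M_k^e$ is a nonnegative $\mathbf Q$-supermartingale. It changes only at reads in record $e$, and its conditional mean after such a read is
$$\sum_{z:\,Q(z)>0}Q(z)\,\frac{P_{c^e}(E_{j,k},\ \text{value}=z)}{w_e\,Q(z)}\le M_k^e.$$
Each item is read at most once, at a stopping time. Its expected contribution for record $e$ is thus at most twice the initial value of $M^e_k$.

At most $nd$ items correspond to each $k<\ell$. At most $nH$ correspond to $k=\ell$, and initially $P_{c^e}(E_{j,\ell})\le\eta$. Using (3), $w_e^0\ge\beta/8$, and $H\eta\le1$,
$$\mathrm{KL}(\mathbf Q\|\mathbf P)\le\ln\frac8\beta+\frac{16}\beta\Big(\frac{304\,nd}{\beta^5}+2n\Big)\le\frac{5000\,nd}{\beta^6}.$$
Now apply (5). ∎

### C-B Proof of Theorem IV.1

In regime (c), take $\rho=L=d$. Neither the restriction nor the expansion then changes the problem. In the other regimes, take $\rho$ from §A and set
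$$L=\rho+dG(\Lambda+\ell),\quad G=\lceil p^{-1}\ln(1/\eta)\rceil\quad\text{in (a)};\qquad L=\rho+(n+1)d\ell\quad\text{in (b)}.$$
These choices satisfy the stated bounds.

**Part 1.** Start with an optimal strategy. Non-lagging agents already use only private items of age less than $d$. Consider a lagging agent $i$ at a step $h>\rho$. Her action affects only the current reward.

Fix the common information after the request. By Assumption III.5, the reward difference between two of her actions is a $[-1,1]$-valued function of the states and observations of date greater than $h-d$. It does not depend on the other lagging agents' actions.

Let $c$ be the record containing the common information and all her items. Obtain $c'$ by resampling her private items of age at least $\rho$, conditionally on the rest of $c$. Let her play a best response under $P_{c'}$. This randomized rule uses no private item of age at least $\rho$.

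The records $c,c'$ have the same law and agree after $h-\rho$. The interval $(h-\rho,h-d]$ contains $\ell$ recorded checkpoints. By Lemmas A.1 and A.2, the expected TV distance between $P_c$ and $P_{c'}$ on dates greater than $h-d$ is at most $2\eta^2$. Her expected loss is thus at most $4\eta^2$.

Make this change for every lagging agent and step, and fix the best seed. The total loss is at most $4nH\eta^2\le\epsilon/8$. Finally, run the strategy in $\mathcal L^1$, deleting items of age at least $L$ from its requests. Those items are already common, and by Assumption III.6 the cost does not increase.

**Part 2: the simulation.** For $h\le L$ there is nothing to prove. Otherwise, let $g^+$ attain $W_h(g_{<h})$. Run $g_{<h}$, and let the *real* record $c^2$ be the common information after baseline sharing at step $h$. Form the *imagined* record $c^1$ by adding all missing items of date at most $h-L$, sampled from $P_{c^2}$.

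From then on, run $g^+$ on $c^1$. Each item that becomes common in this run is read in both records. The controllers' private items are read at the end of each step, after which the action $u$ of $g^+$ is appended to both. At the start of step $h+1$, the record $c^2$ also reads its missing items of date at most $h-L$.

Each value has conditional law $P_{c^e}$ given the joint history, with the couplings specified below. Hence $c^1$ has exactly the law of the record under $g^+$.

The real team implements this process with a shared seed. On seeing a real value, it samples the imagined value from the conditional law of the coupling. It makes the requests of $g^+$ and applies the prescriptions of $g^+$ to its real private items. This is a restricted randomized strategy in $\mathcal L^{h+1}$, and $c^2$ is the record of a reader. The real controllers' actions match those in the coupled process as long as their private items agree in the two records.

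We next define *breakdown*, which includes any failure of that agreement. After breakdown, the real team acts arbitrarily and $c^1$ continues under $g^+$.

**Regime (a).** The interval $(h-L,h-\rho]$ contains $G$ successive groups of $\Lambda+\ell$ recorded checkpoints. Attempt number $k$ uses the cut $t_j$ that Lemma C.1 provides in group $k$. A disagreement at a date in $(t_j,t_{j+\ell}]$ ends the attempt and starts the next one. The records still agree after group $k$, so the lemma applies again if they are good.

Breakdown occurs in three cases.

1. A record is not good. By Lemma A.2, this has probability at most $2\eta$.
2. A disagreement occurs at a date greater than $t_{j+\ell}$. While both records are good, Lemma A.1 bounds its probability by $2\eta$ per read. The total is at most $2nH\eta$.
3. All $G$ attempts end. By Lemma C.1, this has probability at most $(1-p)^G\le\eta$.

Breakdown thus has probability at most $5nH\eta$.

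**Regime (b).** One of the $n+1$ intervals $[\rho+kd\ell,\rho+(k+1)d\ell)$, $0\le k\le n$, contains no $d_i$. Write it as $[\lambda-d\ell,\lambda)$. At step $h'\ge h$, use the cut $h'-\lambda$.

Any item read after the cut has age less than $\lambda-d\ell$, so $\ell$ recorded checkpoints separate it from the cut. Declare breakdown if a record is not good or such an item disagrees. The bounds in cases 1 and 2 above again give probability at most $5nH\eta$.

**Comparing payoffs.** Suppose breakdown has not occurred when the prescriptions at step $h'$ are chosen. The two requests coincide, as do the values of their items that are not old. Their costs are therefore equal.

The two rewards are the same $[0,1]$-valued function of the states and observations of date greater than $h'-\rho$. There are $\ell$ recorded checkpoints after the cut and no later than $h'-\rho$. By Lemma A.1, the conditional expected rewards differ by at most $2\eta$.

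After breakdown, payoffs differ by at most 2 per step. The total loss is at most
$$H(2\eta+10nH\eta)\le12nH^2\eta\le\frac{3\epsilon}{8H}.$$
Fixing the best seed completes the proof. ∎

### C-C Proof of Lemma IV.2

We use two results for $\gamma_0$-observable POMDPs. Note that observability implies $S\le O$.

- **Learning** [7, Theorem 3.1]. For rewards in $[0,1]$ that are functions of the current observation, an $\alpha$-optimal policy can be learned with probability $1-\delta$ using time and samples $(OA)^{C\gamma_0^{-4}\log(HSO/(\alpha\gamma_0))}\log(1/\delta)$.
- **Contraction** [6; 7, Theorem 2.1]. Suppose the state starts with law $b$, and $b\le\nu/\phi$ for a distribution $\nu$. After at least $C\gamma_0^{-4}\log(1/(\alpha\phi))$ steps of any policy, the filters started from $b$ and $\nu$ are within $\alpha$ in expected $\ell_1$ distance.

A dummy first step reconciles the timing conventions. Put $\alpha=\epsilon/(CnH^3)$.

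**Covering the states.** We use a version of the spanner construction of [7, 12]. Fix a date $t$. Let $x^\pi$ and $b^\pi$ be the laws of $o_t$ and $s_t$ under a centralized policy $\pi$. Let $\lambda\in(0,1)$ be chosen below.

Starting with one arbitrary policy, maintain policies $\pi_1,\dots,\pi_k$ and Monte Carlo estimates $\hat x_i$ of $x^{\pi_i}$ with $\ell_1$ error at most $\lambda/8$. Put $\Sigma=\lambda^2I+\sum_i\hat x_i\hat x_i^\top$.

For each row $v$ of $\pm\Sigma^{-1/2}$, learn a $\lambda/8$-optimal policy for the reward $(1+\lambda v(o_t))/2$, and estimate its observation law $\hat x$. If $v\cdot\hat x\ge1$, add the policy and repeat. Each addition at least doubles $\det\Sigma$, which stays in $[\lambda^{2O},(1+k)^O]$. Hence $k\le CO\log(2O/\lambda)$.

At termination, $v\cdot x^\pi\le2$ for every such row and every $\pi$. Therefore $x^\pi=\sum_i\omega_i\hat x_i+\lambda\omega'$ for some coefficients with $\|(\omega,\omega')\|_2\le2\sqrt O$. It follows that $\|x^\pi-\sum_i\omega_ix^{\pi_i}\|_1\le3Ok\lambda$.

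Every vector $\zeta$ satisfies $\|\zeta\|_1\le3\|\mathbb O_t^\top\zeta\|_1/\gamma_0$. To see this, subtract its total mass from one coordinate, and note that this mass has absolute value at most $\|\mathbb O_t^\top\zeta\|_1$.

Let $\nu_t=k^{-1}\sum_ib^{\pi_i}$, and call $s$ *rare* if $\nu_t(s)<\phi$. For every $\pi$,
$$\mathbb P^\pi(s_t\text{ is rare})\le2\sqrt O\,kS\phi+9Ok\lambda/\gamma_0\le\alpha,$$
for suitable $\lambda,\phi$ that are inverse polynomial in $O/(\alpha\gamma_0)$.

**Estimating the surrogate.** For $h>L_0$, run a uniformly chosen covering policy until date $t=h-L_0$, and then act uniformly at random. Given $(z_h,a_h)$, the law of $s_h$ is the filter $b(z_h)$ started from $\nu_t$. Estimate the next-observation law and the mean reward by empirical averages.

Under any policy, the probability of $(z_h,a_h)$ together with a non-rare $s_t$ is at most $A^{L_0+1}/\phi$ times its probability in the data. Apply Hoeffding's inequality to the windows of data probability at least $\alpha\phi N^{-2L_0-2}$, and ignore the others. The stated sample size makes the expected estimation error at most $C\alpha$ under every policy.

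The true belief is the conditional expectation, given the history, of the filter started from the point mass at $s_t$. Apply contraction to each non-rare $s_t$ and use convexity. The true belief is then within $3\alpha$ of $b(z_h)$ in expected $\ell_1$ distance. For $h\le L_0$, estimate from whole histories under uniform actions.

To preserve additivity across a set $I$, fix default actions for the agents in $I$. Replace the reward estimate by its value at the defaults, plus the changes from varying one agent in $I$ at a time. The true reward is unchanged by this operation. The error and the range grow by a factor of at most $2n+1$.

Under every centralized strategy, the laws of the action-observation trajectory now differ by at most $CH\alpha$ in TV. Costs are known functions of that trajectory. Values therefore differ by at most $CnH^2\alpha$, which is at most $\epsilon/(4H)$ once the constant in $\alpha$ is large enough. A union bound over all calls and estimates completes the proof. ∎

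### C-D Proofs of Theorem IV.3, Lemma IV.4, and Corollary IV.5

**Optimality.** The description of posteriors in §A also holds in the surrogate. Thus (2) is the dynamic program for restricted strategies in the expanded problem. Let $\widehat W_h$ be the surrogate version of $W_h$. At every step, the output rule $g_h$ maximizes $\widehat W_{h+1}(g_{<h},\cdot)$. It may be defined arbitrarily on records of surrogate probability zero.

Lemma IV.2 gives $|W_h-\widehat W_h|\le\epsilon/(4H)$ uniformly. By Theorem IV.1,
$$W_{h+1}(g_{\le h})\ge W_h(g_{<h})-\frac{3\epsilon}{8H}-\frac{\epsilon}{2H}.$$
Summing over $h$ yields $J(g)=W_{H+1}(g)\ge W_1-7\epsilon/8\ge J^\star-\epsilon$.

**Complexity.** In the expanded problem, all observations up to date $h-L$ are common. The surrogate has memory $L_0$. By backward induction, $\widehat V_h$ depends only on the last $L+L_0+1$ dates of the record. Its table has at most $N^{C(L+L_0)}$ entries, and there are at most $2^{nL}$ requests.

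At an actual record, (2) needs only the conditional law of the last $L+L_0+1$ joint observations. The forward algorithm computes this law in time $HN^{C(L+L_0)}$. Polynomial factors in $H$ are absorbed because $L_0\ge\log H$. What remains are at most $N^{C(L+L_0)}$ one-step problems. This proves Theorem IV.3.

**One-step problems.** In case 1 of Lemma IV.4, the non-lagging agents have constantly many joint prescriptions, which we enumerate. The continuation value does not depend on the lagging agents' actions, and the reward is additive across them.

In case 2, enumerate the joint action of the agents whose items all lie in $B_h$. The continuation value depends on the action of at most one remaining agent, and the reward is additive across the remaining agents.

In both cases, the remaining maximization separates over agents and over the values of their private items. This proves Lemma IV.4.

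Corollary IV.5 is regime (a) with $d=1$, $\gamma_0=\gamma$, and $\beta=\gamma-1/2$, together with case 2 of Lemma IV.4. ∎
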